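# OPTIMAL BOUNDS FOR MAXIMAL CORRELATION FUNCTIONALS WITH SYMMETRIC REFERENCE LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an integrable, full-dimensional random vector in $\mathbb R^d$ with a centrally symmetric law. We determine the optimal lower bound on $\mathbb E\langle X,W\rangle$, where $W$ is a subgradient of a convex function at $X$ and has either a given standard deviation or a given mean distance from its spatial median. In every dimension, it suffices to consider two-valued $W$. The first bound is nonzero only if $X$ has infinite variance, whereas the second is always positive. It follows that $X$ dominates in the convex order all centered vectors with a given bound on the second moment, or all centered vectors in a given Euclidean ball about the origin, as soon as it dominates the two-valued ones. Without symmetry the two-valued bounds can fail in each dimension $d\geqslant2$, and the best dimension-free correction is the factor $1/\sqrt2$. In $L^p$ units with $1<p<2$ they can fail even for symmetric laws in the plane.

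*Mathematics subject classification:* 26D15, 60E15, 49Q22, 52A40.

*Key words and phrases:* monotone map, maximal correlation, convex order, two-point distribution, optimal bound.

## 1. Introduction and motivation

Expectations of $L$-statistics and distortion risk measures are linear functionals $\int_0^1 g(x)h(x)dx$ of a quantile function $g$. Their positive upper bounds in terms of the mean and variance are obtained by Moriguti's projection method [16]. Rychlik [19, Theorem 4] treated the functionals that are negative on nonconstant nondecreasing functions with mean zero. If $h\in L^2(0,1)$ has mean zero and $H_0(\theta)=\int_0^\theta h(x)dx>0$ for $0<\theta<1$, then the supremum over nondecreasing $g$ with mean zero and unit norm equals

$$-\inf_{0<\theta<1}\frac{H_0(\theta)}{\sqrt{\theta(1-\theta)}},\tag{1.1}$$

which is the supremum over two-valued $g$. Goroncy [6] considered other scale units. The scalar argument rests on the fact that nondecreasing functions are mixtures of single steps.

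For random vectors, quantile functions are replaced by gradients of convex functions [1, 3, 15]. The scalar argument then breaks down, because in two or more variables the extremal convex functions are dense in the whole cone [2, 10]. We show that its conclusion nevertheless holds in all dimensions for the functionals generated by symmetric laws.

Throughout, $X$ is an integrable random vector in $\mathbb R^d$ with mean zero, whose law $\mu$ is not concentrated on a hyperplane. We call $X$ *symmetric* if $-X$ has the law $\mu$ as well. The probability space is atomless and may be enlarged when needed. Convex functions are proper and lower semicontinuous, and $|\cdot|$ is the Euclidean norm.

A pair $(X,W)$ is *monotone* if $W\in\partial\phi(X)$ almost surely for some convex $\phi$. Every law of $W$ arises in this way, and $W=\nabla\phi(X)$ if $\mu$ has a density [15]. For integrable $W$, the number $\mathbb E\langle X,W\rangle$ is then the maximal correlation of the two laws. It is the basic law-invariant risk measure for vectors [5, 18], and for $d=1$ it is the functional above, taken with the opposite sign, for nonincreasing $h$. We measure the spread of $W$ by

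$$\sigma_p(W)=\inf_{c\in\mathbb R^d}\left(\mathbb E|W-c|^p\right)^{1/p},\qquad 1\leqslant p<\infty .$$

Thus $\sigma_2$ is the standard deviation and $\sigma_1$ is the mean distance from the spatial median. Our problem is to find

$$K_p(X)=\inf\left\{\frac{\mathbb E\langle X,W\rangle}{\sigma_p(W)}:\ (X,W)\text{ monotone},\ 0<\sigma_p(W)<\infty\right\}.\tag{1.2}$$

For a unit vector $u$ and $0<\beta<1$ put

$$H_u(\beta)=\max_{\mathbb P(A)=\beta}\mathbb E\langle u,X\rangle\mathbf 1_A=\min_{t\in\mathbb R}\left[\mathbb E(\langle u,X\rangle-t)_++\beta t\right].\tag{1.3}$$

This is the integral of the quantile function of $\langle u,X\rangle$ over $(1-\beta,1)$. It is concave in $\beta$, tends to zero at both ends, and satisfies $H_u(1-\beta)=H_{-u}(\beta)$. The maximum is attained by the *upper sets*, that is, the events which for some $t$ lie between $\{\langle u,X\rangle>t\}$ and $\{\langle u,X\rangle\geqslant t\}$.

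For an upper set $A$, the pair $(X,u\mathbf 1_A)$ is monotone, with $\phi(x)=(\langle u,x\rangle-t)_+$. Let $b_p(\beta)=\sigma_p(\mathbf 1_A)$, so that $b_1(\beta)=\min\{\beta,1-\beta\}$ and $b_2(\beta)=\sqrt{\beta(1-\beta)}$. We obtain

$$K_p(X)\leqslant k_p(X):=\inf_{|u|=1}\ \inf_{0<\beta<1}\frac{H_u(\beta)}{b_p(\beta)}.\tag{1.4}$$

The constant $k_p(X)$ depends only on the one-dimensional marginals of $X$, and $k_2(X)$ is the analogue of (1.1). Our main result is that

$$K_2(X)=k_2(X)\quad\text{and}\quad K_1(X)=k_1(X)=\min_{|u|=1}\mathbb E|\langle u,X\rangle|\qquad\text{for every symmetric }X.\tag{1.5}$$

The two identities have different ranges of use. If some $\langle u,X\rangle$ is square integrable, the Schwarz inequality gives $H_u(\beta)=o(\sqrt\beta)$, and so $k_2(X)=0$. The same happens in (1.1), and for this reason we assume only that $X$ is integrable. By contrast, $k_1(X)$ is always positive.

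Identities (1.5) yield exact comparisons in the multivariate convex order. For instance, every centered random vector in the unit ball of $\mathbb R^d$ is dominated by $\sqrt2$ times a vector of independent random signs. Every centered vector $Y$ with $\mathbb E|Y|^2\leqslant1$ is dominated by one fixed Student law with two degrees of freedom. Both statements are sharp.

Dimension-free convex comparisons are known up to universal constants for subgaussian vectors [9, 21] and for Rademacher series [25]. Sharp ones for classes defined by moments or tails have been found on the line; see [4, 11] and the account of the classical mean–variance bound in [11]. Guéant [8] showed that comparing one-dimensional marginals does not suffice for the convex order even among rotation invariant laws, although it does for a centered Gaussian law and a mixture of two such laws. For Gaussian $X$, the second identity in (1.5) can be derived from Pisier's inequality [17], and Schrott [20] obtained other sharp bounds on Gaussian maximal correlations from isoperimetry. Linhart's inequality between the mean width and the circumradius [14] is the special case of that identity in which $\mu$ is rotation invariant and $\phi$ is a support function. We know of no earlier result of the form (1.5) for general symmetric laws with $d\geqslant2$.

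The two identities are proved in Sections 2 and 3, and the convex order is treated in Section 4. In Section 5 we determine the loss caused by asymmetry and show that (1.5) does not extend to $1<p<2$.

## 2. Bounds in standard deviation units

Let $\phi^*(w)=\sup_x[\langle w,x\rangle-\phi(x)]$. For a monotone pair with integrable $W$, Fenchel's equality gives

$$\mathbb E\langle X,W\rangle=\mathbb E\phi(X)+\mathbb E\phi^*(W).\tag{2.1}$$

Both terms are defined in $(-\infty,\infty]$, since $\phi$ and $\phi^*$ have affine minorants. We shall bound the right-hand side from below for arbitrary convex $\phi$ and integrable $W$.

In doing so we may assume that both terms are finite. Then the origin is an interior point of the convex set $\{\phi<\infty\}$. Otherwise some nonzero linear form would be nonnegative on this set and, having mean zero, would vanish at $X$ almost surely. Take $w_0\in\partial\phi(0)$. Replace $\phi$ by $\phi-\phi(0)-\langle w_0,\cdot\rangle$ and $W$ by $W-w_0$. This changes neither $\sigma_p(W)$ nor the right-hand side of (2.1). Accordingly, we assume that

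$$\phi\geqslant\phi(0)=0,\qquad a:=\phi^*\geqslant0,\qquad G:=\mathbb E\phi(X)<\infty,\qquad M:=G+\mathbb Ea(W)<\infty.\tag{2.2}$$

Below, $\nu$ is the law of $W$, and $w,w'$ are points of $D=\{a<\infty\}$.

Now let $X$ be symmetric. For $\mu$-almost every $x$ the interval

$$I(x)=[-\phi(-x),\phi(x)]$$

has a finite length $L(x)$, and symmetry gives

$$\mathbb EL(X)=2G.\tag{2.3}$$

Let $\pi_w(x)$ be the point of $I(x)$ nearest to $\langle w,x\rangle$. Fenchel's inequality at $x$ and at $-x$ reads $-\phi(-x)-a(w)\leqslant\langle w,x\rangle\leqslant\phi(x)+a(w)$. Hence

$$\langle w,x\rangle=\pi_w(x)+r_w(x),\qquad \pi_w(x)\in I(x),\qquad |r_w(x)|\leqslant a(w).\tag{2.4}$$

Since $I(-x)=-I(x)$, the functions $\pi_w$ are odd. Decomposition (2.4) is the starting point for both identities in (1.5).

**THEOREM 1.** *Let $X$ be symmetric. For every convex $\phi$ and every square integrable $W$,*

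$$k_2(X)\,\sigma_2(W)\leqslant\mathbb E\phi(X)+\mathbb E\phi^*(W).\tag{2.5}$$

*Consequently, $K_2(X)=k_2(X)$.*

*If $k_2(X)>0$, then a monotone pair attains the infimum in (1.2) with $p=2$ iff $W=c+\lambda u\mathbf 1_A$ almost surely, where $c\in\mathbb R^d$, $\lambda>0$, $A$ is an upper set for $u$, and $(u,\mathbb P(A))$ attains the infimum in (1.4).*

*Proof.* Assume (2.2) and $k=k_2(X)>0$. Define

$$s(w,w')=\mathbb E\big(\pi_w(X)-\pi_{w'}(X)\big)_+=\tfrac12\,\mathbb E|\pi_w(X)-\pi_{w'}(X)|.$$

The two expressions agree because $\pi_w-\pi_{w'}$ is odd. By (2.3), we have $0\leqslant s\leqslant G$.

If $Z,Z'$ are independent with a common distribution function $F$ supported on an interval of length $\ell$, then

$$\mathbb E(Z-Z')_+=\int F(t)[1-F(t)]dt\leqslant\frac\ell4.$$

Let $m$ be any probability measure on $D$. We apply this classical bound to the image of $m$ under $w\mapsto\pi_w(x)$, and then integrate over $x$. By (2.3),

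$$\iint s(w,w')\,m(dw)\,m(dw')\leqslant\frac G2.\tag{2.6}$$

Next fix $w\neq w'$ and put $u=(w-w')/|w-w'|$ and $s=s(w,w')$. Integrating (2.4) over an upper set of probability $\beta$ yields

$$k|w-w'|\sqrt{\beta(1-\beta)}\leqslant|w-w'|H_u(\beta)\leqslant s+\beta\,[a(w)+a(w')].$$

Write the right-hand side as $(1-\beta)s+\beta[s+a(w)+a(w')]$, divide by $\sqrt{\beta(1-\beta)}$, and take the infimum over $\beta$. This gives

$$k^2|w-w'|^2\leqslant4s\,[s+a(w)+a(w')].\tag{2.7}$$

If $G=0$, then $s=0$ for all pairs, so $W$ is constant and (2.5) holds. If $G>0$, then $s\leqslant G$ and $a\geqslant0$ turn (2.7) into

$$k^2|w-w'|^2\leqslant\frac{4s(w,w')}{G}\,[G+a(w)]\,[G+a(w')].\tag{2.8}$$

We now choose

$$m(dw)=\frac{G+a(w)}{M}\,\nu(dw).$$

By (2.8) and (2.6),

$$2k^2\sigma_2^2(W)=k^2\iint|w-w'|^2\,\nu(dw)\,\nu(dw')\leqslant\frac{4M^2}{G}\iint s\,dm\,dm\leqslant2M^2.$$

This proves (2.5). Together with (2.1) and (1.4), it gives $K_2(X)=k_2(X)$.

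Suppose that a monotone pair with nonconstant $W$ attains the bound. Then $G>0$, and (2.8) is an equality $\nu\otimes\nu$-almost everywhere. For $w\neq w'$, inequality (2.7) shows that $s>0$, and so equality in (2.8) forces $s(w,w')=G$.

If $\nu$ were not concentrated on two points, there would be three disjoint Borel sets of positive $\nu$-measure. Let $m$ be the average of the three corresponding conditional laws. Then $\iint s\,dm\,dm\geqslant2G/3$, which contradicts (2.6). Thus $W$ takes two values $w,w'$.

By Fenchel's equality, $\langle w-w',X\rangle\geqslant a(w)-a(w')$ on $A=\{W=w\}$, and the reverse inequality holds off $A$. Hence $A$ is an upper set for $u=(w-w')/|w-w'|$, and the ratio in (1.2) equals $H_u(\mathbb P(A))/b_2(\mathbb P(A))$. This proves that the stated conditions are necessary. Their sufficiency was shown in deriving (1.4). □

As an example, let the coordinates of $X$ be independent copies of a symmetric $\alpha$-stable variable $X_1$, with $1<\alpha<2$. Then $\langle u,X\rangle$ has the law of $(\sum|u_i|^\alpha)^{1/\alpha}X_1$, and the factor is smallest on the coordinate axes. Therefore $K_2(X)=k_2(X_1)$ in every dimension. This constant is positive, because the function (1.3) of $X_1$ is of order $\beta^{1-1/\alpha}$ near zero.

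## 3. Bounds in mean deviation units

For symmetric $X$ we have $2H_u(1/2)=\mathbb E|\langle u,X\rangle|$. Concavity gives $H_u(\beta)\geqslant2H_u(1/2)b_1(\beta)$, and hence

$$k_1(X)=\min_{|u|=1}\mathbb E|\langle u,X\rangle|>0.\tag{3.1}$$

Geometrically, this is the inradius of the zonoid with support function $v\mapsto\mathbb E|\langle v,X\rangle|$.

For a linear map $A$ from $\mathbb R^d$ to a real Hilbert space, let $\|A\|_{\rm tr}=\operatorname{tr}(A^*A)^{1/2}$. The following lemma is a dual form of the matrix result behind Guéant's theorem on Gaussian mixtures [8, Theorem 4]. We include a short direct proof.

**LEMMA 1.** *Let $T:\mathbb R^d\to\mathbb R^d$ be linear, and let $A,B$ be linear maps from $\mathbb R^d$ to two real Hilbert spaces. If $|Tv|\leqslant\|Av\|+\|Bv\|$ for all $v$, then*

$$\operatorname{tr}T\leqslant\|A\|_{\rm tr}+\|B\|_{\rm tr}.$$

*Proof.* For $\varepsilon>0$ put $P=(A^*A)^{1/2}+\varepsilon\,\mathrm{Id}$, $Q=(B^*B)^{1/2}$ and $S=P+Q$. Then $S$ is positive definite and $|Tv|\leqslant|Pv|+|Qv|$.

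Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $S^{-1/2}PS^{-1/2}$, with eigenvalues $\lambda_j\in[0,1]$. The vectors $f_j=S^{1/2}e_j$ and $g_j=S^{-1/2}e_j$ satisfy $Pg_j=\lambda_jf_j$ and $Qg_j=(1-\lambda_j)f_j$. Therefore $|Tg_j|\leqslant|f_j|$, and

$$\operatorname{tr}T=\operatorname{tr}(S^{1/2}TS^{-1/2})=\sum_j\langle Tg_j,f_j\rangle\leqslant\sum_j|f_j|^2=\operatorname{tr}S.$$

It remains to let $\varepsilon\searrow0$. □

**THEOREM 2.** *Let $X$ be symmetric. For every convex $\phi$ and every integrable $W$,*

$$k_1(X)\,\sigma_1(W)\leqslant\mathbb E\phi(X)+\mathbb E\phi^*(W).\tag{3.2}$$

*Consequently, $K_1(X)=k_1(X)$. The infimum in (1.2) with $p=1$ is attained by $W=u\mathbf 1_A$, where $u$ is a minimizer in (3.1) and $A$ is an upper set of probability $1/2$.*

*Proof.* Assume (2.2), and let $c$ minimize $\mathbb E|W-c|$. Put $Y=(W-c)/|W-c|$ on $\{W\neq c\}$. Minimality of $c$ implies $|\mathbb EY\mathbf 1_{\{W\neq c\}}|\leqslant\mathbb P(W=c)$. So we can extend $Y$ by a constant on $\{W=c\}$ in such a way that

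$$|Y|\leqslant1,\qquad\mathbb EY=0,\qquad\mathbb E\langle Y,W\rangle=\sigma_1(W).\tag{3.3}$$

We place the two terms of (2.4) in different Hilbert spaces, using a standard change of density for one of them. Let $\mathcal H_1=L^2(\mu)$. Let $\mathcal H_2$ consist of the functions $f$ that vanish on $\{L=0\}$ and have

$$\|f\|_{\mathcal H_2}^2=\int_{\{L>0\}}f^2\,\frac{2G}{L}\,d\mu<\infty .$$

If $G=0$, this space is $\{0\}$. By the Schwarz inequality and (2.3), both norms dominate the norm of $L^1(\mu)$. Let $z(x)$ be the midpoint of $I(x)$. Then $|\pi_w-z|\leqslant L/2$, and so

$$\|r_w\|_{\mathcal H_1}\leqslant a(w),\qquad\|\pi_w-z\|_{\mathcal H_2}\leqslant G.\tag{3.4}$$

For $v\in\mathbb R^d$ define

$$Tv=\mathbb E[\langle Y,v\rangle W],\qquad (Av)(x)=\mathbb E[\langle Y,v\rangle r_W(x)],\qquad (Bv)(x)=\mathbb E[\langle Y,v\rangle(\pi_W(x)-z(x))].$$

Here $x$ is fixed and the expectations are over $(Y,W)$. By (3.4), $A$ and $B$ map into $\mathcal H_1$ and $\mathcal H_2$, respectively. Since $\mathbb EY=0$, decomposition (2.4) gives $\langle Tv,x\rangle=(Av)(x)+(Bv)(x)$ for $\mu$-almost every $x$. By (3.1),

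$$k_1(X)|Tv|\leqslant\int|\langle Tv,x\rangle|\,\mu(dx)\leqslant\|Av\|_{\mathcal H_1}+\|Bv\|_{\mathcal H_2}.$$

As $\operatorname{tr}T=\mathbb E\langle Y,W\rangle$, Lemma 1 and (3.3) yield

$$k_1(X)\sigma_1(W)\leqslant\|A\|_{\rm tr}+\|B\|_{\rm tr}.$$

By the singular value decomposition, $\|A\|_{\rm tr}=\sum_j\langle Ae_j,h_j\rangle$ for some orthonormal systems $(e_j)$ in $\mathbb R^d$ and $(h_j)$ in $\mathcal H_1$. Therefore

$$\|A\|_{\rm tr}=\mathbb E\sum_j\langle Y,e_j\rangle\langle r_W,h_j\rangle\leqslant\mathbb E|Y|\,\|r_W\|_{\mathcal H_1}\leqslant\mathbb Ea(W).$$

In the same way $\|B\|_{\rm tr}\leqslant G$. This proves (3.2). The remaining claims follow from (2.1), (1.4) and (3.1). □

Theorem 2 can be read as a sharp Poincaré inequality for gradients of convex functions. For every symmetric absolutely continuous $\mu$ with a finite first moment, and every finite convex $\phi$ with $\mu$-integrable gradient,

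$$\inf_c\int|\nabla\phi-c|\,d\mu\leqslant\frac1{k_1(X)}\int\langle x,\nabla\phi(x)\rangle\,\mu(dx).$$

Equality holds for $\phi(x)=|\langle u,x\rangle|$ with a minimizer $u$ of (3.1). For the uniform law on $[-1,1]^d$, Latała and Oleszkiewicz [12] showed that the minimum in (3.1) is $1/2$. The best constant is then $2$ in all dimensions.

We note two geometric consequences. Both use the fact that $\sigma_1(W)=r$ when $W$ lies on a sphere of radius $r$ whose center is $\mathbb EW$.

First, let $C$ be a compact convex set with circumradius $R$ and support function $h_C$. The center of its circumsphere is the mean of a law carried by the points of $C$ on that sphere. Since $h_C^*=0$ on $C$, inequality (3.2) gives

$$\mathbb Eh_C(X)\geqslant k_1(X)R,$$

with equality for a suitable segment. This extends Linhart's inequality [14] to all symmetric laws.

Second, let $X$ be symmetric and square integrable. Couplings that are optimal for the quadratic cost are monotone. Hence, among centered laws on the sphere $\{|w|=r\}$, the largest squared Wasserstein distance from $\mu$ is $\mathbb E|X|^2+r^2-2rk_1(X)$. It is attained by two antipodal points.

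## 4. Bounds in the convex order

We write $Y\leqslant_{\rm cx}X$ if $\mathbb E\phi(Y)\leqslant\mathbb E\phi(X)$ for all convex $\phi:\mathbb R^d\to\mathbb R$. The duality between this order and maximal correlations is well known; see, e.g., Wiesel and Zhang [24]. It turns Theorems 1 and 2 into the following criteria.

**THEOREM 3.** *Let $X$ be symmetric and $r>0$.*

(i) *We have $Y\leqslant_{\rm cx}X$ for all centered $Y$ with $\mathbb E|Y|^2\leqslant r^2$ iff $r\leqslant k_2(X)$, that is, iff*

$$\mathbb E(\langle u,X\rangle-t)_+\geqslant\tfrac12\left(\sqrt{r^2+t^2}-t\right),\qquad |u|=1,\ t\in\mathbb R.\tag{4.1}$$

(ii) *We have $Y\leqslant_{\rm cx}X$ for all centered $Y$ with $|Y|\leqslant r$ iff*

$$\mathbb E|\langle u,X\rangle|\geqslant r,\qquad|u|=1.\tag{4.2}$$

*In both cases, domination of the two-valued members of the class implies domination of the whole class.*

*Proof.* The right-hand side of (4.1) equals $\sup_\beta[rb_2(\beta)-\beta t]$. By (1.3), condition (4.1) is therefore equivalent to $r\leqslant k_2(X)$. Condition (4.2) means that $r\leqslant k_1(X)$.

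Suppose that the two-valued members are dominated. In case (i), take $Y=ru(\mathbf 1_A-\beta)/b_2(\beta)$ with $\mathbb P(A)=\beta$. Then

$$\mathbb E(\langle u,X\rangle-t)_+\geqslant\mathbb E(\langle u,Y\rangle-t)\mathbf 1_A=rb_2(\beta)-\beta t,$$

which gives (4.1). In case (ii), take $Y=\pm ru$ with equal probabilities and the test function $|\langle u,\cdot\rangle|$.

Conversely, put $p=2$ in case (i) and $p=1$ in case (ii), and assume $r\leqslant k_p(X)$. Let $\phi$ be a maximum of finitely many affine functions, and let $W$ be the slope of the first one that is active at $Y$. Then $\phi(Y)=\langle Y,W\rangle-\phi^*(W)$. Since $\mathbb EY=0$, Hölder's inequality gives $\mathbb E\langle Y,W\rangle\leqslant r\sigma_p(W)$. By (2.5) or (3.2),

$$\mathbb E\phi(Y)\leqslant k_p(X)\sigma_p(W)-\mathbb E\phi^*(W)\leqslant\mathbb E\phi(X).$$

Every finite convex function is an increasing limit of such maxima, and monotone convergence completes the proof. □

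Let $\epsilon=(\epsilon_1,\dots,\epsilon_d)$ consist of independent symmetric signs, with $d\geqslant2$. Szarek [23] proved that $\mathbb E|\langle u,\epsilon\rangle|\geqslant1/\sqrt2$ for unit $u$, with equality at $u=(1,1,0,\dots,0)/\sqrt2$. Theorem 3 therefore gives

$$Y\leqslant_{\rm cx}\sqrt2\,\epsilon\qquad\text{whenever }\ \mathbb EY=0\ \text{ and }\ |Y|\leqslant1,$$

and $\sqrt2$ cannot be lowered. Szarek's inequality itself is the case of two-valued $Y$ and test functions $|\langle u,\cdot\rangle|$. By Strassen's theorem [22], each such $Y$ can be coupled with $\epsilon$ so that $Y=\sqrt2\,\mathbb E(\epsilon\mid Y)$. In the same way, part (ii) turns any sharp lower Khinchine constant for the first moment of a symmetric law into a sharp convex comparison.

For part (i), let $\tau$ have a density proportional to $(1+|x|^2)^{-(d+2)/2}$. This is the Student law with two degrees of freedom, scaled by $1/\sqrt2$. All its marginals have the density $\frac12(1+t^2)^{-3/2}$, for which $H_u=b_2$. Hence

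$$Y\leqslant_{\rm cx}\tau\qquad\text{whenever }\ \mathbb EY=0\ \text{ and }\ \mathbb E|Y|^2\leqslant1 .$$

For $d=1$ this is the classical mean–variance majorant (see [11]). In every dimension it is a minimal majorant. Indeed, if another majorant is dominated by $\tau$, then its functions (1.3) are both at least and at most $b_2$. It thus has the same one-dimensional marginals as $\tau$, and so the same law.

## 5. Asymmetric laws and other units

Without symmetry, the bounds of Theorems 1 and 2 hold up to a constant. The constant is the one in Jung's theorem, and the first part of the proof below adapts the familiar variance argument for that theorem and for intersections of balls (cf. [7, 13]).

**THEOREM 4.** *Let $p\in\{1,2\}$. For every centered $X$, symmetric or not,*

$$K_p(X)\geqslant\frac{k_p(X)}{\sqrt2}.\tag{5.1}$$

*For each $d\geqslant2$ there is a centered $X$ in $\mathbb R^d$ with*

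$$0<K_p(X)\leqslant\sqrt{\frac{d+1}{2d}}\;k_p(X).\tag{5.2}$$

*Thus symmetry cannot be dropped from Theorems 1 and 2 in any dimension $d\geqslant2$, and $1/\sqrt2$ is the best dimension-free constant in (5.1).*

*Proof.* Take a monotone pair and assume (2.2). Put $\rho(w)=G+a(w)$, so that $\mathbb E\rho(W)=M$. The variable $f_w=\phi(X)+a(w)-\langle w,X\rangle$ is nonnegative and has mean $\rho(w)$. Moreover,

$$\langle w-w',X\rangle=f_{w'}-f_w+\rho(w)-\rho(w').$$

Integrating over an upper set for $u=(w-w')/|w-w'|$, we obtain

$$|w-w'|H_u(\beta)\leqslant\beta\rho(w)+(1-\beta)\rho(w').\tag{5.3}$$

For $p=2$, optimization over $\beta$ gives $k_2^2|w-w'|^2\leqslant4\rho(w)\rho(w')$. Integration with respect to $\nu\otimes\nu$ yields $k_2^2\sigma_2^2(W)\leqslant2M^2$.

For $p=1$, inequality (5.3) with $\beta=1/2$ gives $k_1|w-w'|\leqslant\rho(w)+\rho(w')$. Fix $\varepsilon>0$ and put $\rho_\varepsilon=\rho+\varepsilon$ and $N=\mathbb E[1/\rho_\varepsilon(W)]$. Let $m$ be the probability measure with density $1/(N\rho_\varepsilon)$ with respect to $\nu$, and let $c$ be its mean. Then

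$$k_1^2\int|w-c|^2\,m(dw)\leqslant\frac12\iint[\rho(w)+\rho(w')]^2\,dm\,dm\leqslant2\int\rho_\varepsilon^2\,dm=\frac{2(M+\varepsilon)}{N}.$$

By the Schwarz inequality,

$$k_1^2\,(\mathbb E|W-c|)^2\leqslant k_1^2\,(M+\varepsilon)\,N\int|w-c|^2\,m(dw)\leqslant2(M+\varepsilon)^2.$$

Letting $\varepsilon\searrow0$ proves (5.1).

For the example, let $v_0,\dots,v_d$ be the unit vertices of a regular simplex centered at the origin. Let $U$ be uniform on $(0,1)$, and let $(J,J')$ be a uniformly chosen pair of distinct indices, independent of $U$. Put

$$R=2\,(b_2'(U))_+,\qquad X=-Rv_J,\qquad W=v_{J'}.$$

The pair is monotone, with $\phi(x)=\max_j\langle v_j,x\rangle$. We have $\mathbb ER=1$, $\mathbb E\langle X,W\rangle=1/d$ and $\sigma_1(W)=\sigma_2(W)=1$. Hence $K_p(X)\leqslant1/d$.

For a unit vector $u$, the numbers $z_j=\langle u,v_j\rangle$ satisfy $\sum z_j=0$ and $\sum z_j^2=(d+1)/d$. Their positive and negative parts have equal sums, and so $(\sum|z_j|)^2\geqslant2\sum z_j^2$. For $\beta\leqslant1/2$, enlarge the event $\{U<\beta,\ z_J<0\}$ to probability $\beta$ by adding a part of $\{U>1/2\}$, where $X=0$. Then (1.3) gives

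$$H_u(\beta)\geqslant\frac{b_2(\beta)}{d+1}\sum_j|z_j|\geqslant b_2(\beta)\sqrt{\frac2{d(d+1)}}.$$

The same bound holds for $\beta>1/2$, because $H_u(\beta)=H_{-u}(1-\beta)$. Since $b_1\leqslant b_2$, both $k_1(X)$ and $k_2(X)$ are at least $\sqrt{2/(d(d+1))}$. This proves (5.2), where positivity follows from (5.1). □

One might expect Theorems 1 and 2 to extend to the exponents between $1$ and $2$. They do not.

**THEOREM 5.** *For every $1<p<2$ there is a symmetric $X$ in $\mathbb R^2$ with $K_p(X)<k_p(X)$.*

*Proof.* Put $q=p/(p-1)>2$ and $b=b_p$. Direct minimization gives

$$b(\beta)=\left[\beta^{1-q}+(1-\beta)^{1-q}\right]^{-1/q}.$$

The function $b^p$ is an infimum of affine functions of $\beta$, so $b$ is concave. It is symmetric about $1/2$, where it equals $1/2$. As $\beta\searrow0$, we have $b(\beta)\sim\beta^{1/p}$ and $\beta b'(\beta)\sim b(\beta)/p$.

Let $U$ be uniform on $(0,1)$ and let $\epsilon$ be an independent symmetric sign. The variable $\xi=b'(U)$ is symmetric. For small $\delta>0$ define

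$$t=b'(\delta),\qquad\lambda=\frac1{2[b(\delta)-\delta t]},\qquad X=(X_1,X_2)=\big(\epsilon\lambda(|\xi|-t)_+,\ \xi\big).$$

Then $\mathbb E|X_1|=1$, and the law of $X$ is invariant under a sign change of either coordinate.

We first show that $k_p(X)\geqslant1-\eta$, where $\eta=2b(\delta)$. It suffices to consider $u_1,u_2\geqslant0$ and $\beta\leqslant1/2$. Put $E_\beta=\{\epsilon=1,\ \min(U,1-U)<\beta\}$, an event of probability $\beta$. We use (1.3) in three cases.

* If $u_1<\eta$, the event $\{U<\beta\}$ gives $H_u(\beta)/b(\beta)\geqslant u_2\geqslant1-\eta$.

* If $u_1\geqslant\eta$ and $\beta\leqslant\delta$, we use $E_\beta$. Since $\beta/b(\beta)$ is nondecreasing,
$$\frac{H_u(\beta)}{b(\beta)}\geqslant u_1\lambda\left[1-\frac{t\beta}{b(\beta)}\right]\geqslant u_1\lambda\left[1-\frac{t\delta}{b(\delta)}\right]=\frac{u_1}{\eta}\geqslant1.$$

* If $u_1\geqslant\eta$ and $\beta>\delta$, the event $E_\delta\cup\{\delta<U<\beta\}$ gives $H_u(\beta)\geqslant u_1/2+u_2[b(\beta)-b(\delta)]$. Since $2b(\beta)\leqslant1$,
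$$\frac{H_u(\beta)}{b(\beta)}\geqslant u_2+\frac{u_1-u_2\eta}{2b(\beta)}\geqslant u_1+u_2-\eta\geqslant1-\eta.$$

Now fix $0<\gamma<1$, and let $e_1,e_2$ be the coordinate vectors. Put $W=\lambda e_2$ on $\{U<\gamma\delta\}$ and $W=\epsilon e_1$ elsewhere. The function

$$\phi(x)=\max\{x_1,\ -x_1,\ \lambda(x_2-t)\}$$

satisfies $\phi(X)=|X_1|$, and $W$ is the slope of an affine piece that is active at $X$. So the pair is monotone.

As $\delta\searrow0$, we have $\lambda\sim q/(2b(\delta))\to\infty$. It follows that

$$\mathbb E\langle X,W\rangle=1+\gamma\delta\lambda t\longrightarrow1+\frac{\gamma q}{2p},\qquad\delta\lambda^p\longrightarrow\left(\frac q2\right)^p.$$

Furthermore,

$$\mathbb E|W-c|^p=(1-\gamma\delta)\,\frac{|e_1-c|^p+|e_1+c|^p}{2}+\gamma\delta\,|\lambda e_2-c|^p .$$

By convexity, the fraction is at least $\max\{1,|c|^p\}$. The minimizing $c$ therefore stays bounded, and $\sigma_p^p(W)\to1+\gamma(q/2)^p$. Altogether,

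$$\limsup_{\delta\searrow0}\frac{K_p(X)}{k_p(X)}\leqslant\frac{1+\gamma q/(2p)}{[1+\gamma(q/2)^p]^{1/p}}.$$

At $\gamma=0$ the right-hand side equals $1$ and has the derivative $[q/2-(q/2)^p]/p<0$. Hence it is less than $1$ for small $\gamma>0$. □

Among the exponents $1\leqslant p\leqslant2$, the identity $K_p=k_p$ thus holds for all symmetric laws in all dimensions exactly when $p=1$ or $p=2$. We have not settled the range $p>2$. There $k_p(X)>0$ again requires $X$ to have infinite variance.
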